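# Generic Identifiability and Boundedness of Causal Moments from Gaussian Margins of Nonlinear Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Path analysis computes causal effects when the visible and latent variables of a Bayesian network obey a linear Gaussian model. Data can speak only to the Gaussianity of the visible variables. In this article, we determine what this weaker hypothesis identifies when the latent variables are arbitrary and the mechanisms are arbitrary conditional densities. The average outcome of a randomized experiment is either identified, or bounded but not identified, or free to take every real value. We give polynomial-time graphical criteria for the three cases on every acyclic graph. We also give a graphical formula for the order of the first moment that is not identified. The identification and boundedness results hold for every non-degenerate Gaussian margin. Their converses hold at the margin of every linear Gaussian system without path cancellation, hence for generic edge weights, and they need only smooth positive densities. In particular, a Gaussian margin identifies some average effects that do-calculus does not, but puts no restriction on some effects that linear models identify.

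## 1 Introduction

Causal effect identification in Bayesian networks with latent variables is studied in two settings. In the nonparametric setting, nothing is assumed about the mechanisms. The algorithm built on the factorization of Tian and Pearl (2002) is complete there, and the obstruction is a graphical structure called a hedge (Shpitser and Pearl, 2006; Huang and Valtorta, 2006; see Chen, 2026, for continuous variables). In the linear setting, effects are sums over directed paths (Wright, 1921). Many more of them are identifiable, and the search for criteria remains active (Drton et al., 2011; Hochsprung et al., 2026; Hollering et al., 2026).

Gaussianity is often the bridge from the first setting to the second. Saremi (2023) studies identifiability on pre-marginalized DAGs (pmDAGs) and obtains linearity from the joint Gaussianity of all variables. He observes that the instrumental-variable effect then becomes identifiable. This hypothesis, however, concerns the latent variables as well. An analyst who finds Gaussian data knows only that the *margin* is Gaussian, and nonlinear networks can have exactly Gaussian margins. Which conclusions of path analysis are still justified?

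Neither setting answers this question. The completeness of do-calculus says that identification fails at *some* observational distribution, which need not be Gaussian. The linear theory compares a linear system only with other linear systems. Special features of an observational distribution are known to help. Examples are context-specific independences (Tikka et al., 2019) and the absence of an additive interaction in mediation analysis (Tchetgen Tchetgen and VanderWeele, 2014). The closest work to ours is that of Shpitser et al. (2018), who describe the Gaussian distributions that obey the nested Markov property. That result concerns constraints on the margin, whereas we ask what the margin implies about interventions.

As the first contribution of this article, we classify average effects. Call a set of ancestors of the outcome *exposed* if each of its districts has a hedge. At the margin of a linear Gaussian system without path cancellation, and among all systems with conditional densities, the following hold (Theorem 11).

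(i) The average effect is identified iff no exposed set has a vertex that is a descendant of all its other vertices.

(ii) The average effect is bounded iff no exposed set has a vertex that all its other vertices reach *inside the set*. Otherwise, every real value is possible.

The bounds in (ii) hold for continuous treatments and unbounded outcomes, with no Lipschitz or monotonicity assumption. This is in contrast to the classical bounds for discrete variables (Balke and Pearl, 1997). It also contrasts with the loss of instrumental restrictions under a continuous treatment (Gunsilius, 2021).

As the second contribution, we find the first moment of the outcome that is not identified, under the same assumptions (Theorem 12). Its order is a graph invariant $\kappa$. Every positive integer occurs, and $\kappa=\infty$ is exactly the criterion of do-calculus.

Our positive results build on the Tian–Pearl factorization. The main work is in the converses, which require networks whose margin is *exactly* a prescribed Gaussian while their behavior under intervention changes, in some cases without bound. We borrow random signs on a spanning tree from the parity constructions of Shpitser and Pearl (2006) and Evans (2021). We take perturbation by mean-zero factors from Evans (2018), and amplification from Riesz products (Zygmund, 1959). To these we add an oscillating factor that has conditional mean zero at a vertex and that a child of the vertex can nevertheless cancel exactly.

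### 1.1 Outline

§2 We give the graphical and probabilistic definitions.

§3 We define the identified sets, state the two main theorems, and give examples.

§4 We prove the bounds and the identification of moments.

§5 We construct perturbations that leave the margin unchanged.

§6 We use them to prove the converses, and we complete the classification.

§7 We discuss the scope of the results.

The notation is summarized in Appendix A. Four lemmata are proved in Appendix B.

## 2 Preliminaries

### 2.1 Graphical Definitions

**Definition 1 (pmDAG)** *A pmDAG $\mathfrak G$ is a finite DAG on visible vertices $V$ and latent vertices $L$ in which no latent vertex has a parent.*

Unlike Saremi (2023), we allow visible roots, because every visible vertex will have noise of its own. We put $n=|V|$ and write $\mathrm{pa}(v)$ for the visible parents of $v$. We write $u\leftrightarrow w$ if the distinct visible vertices $u$ and $w$ have a common latent parent. A non-empty set $A\subseteq V$ is *connected* if the graph $(A,\leftrightarrow)$ is connected. The components of this graph are the *districts* of $A$.

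For $B\subseteq A$, let $\mathrm{an}_A(B)$ be the set of vertices with a directed path to $B$ inside $A$. Paths of length zero count. The set $B$ is *ancestral in $A$* if $\mathrm{an}_A(B)=B$.

**Definition 2 (reachable set)** *A set is* reachable from $W\subseteq V$ *if it is obtained from $W$ by finitely many steps, each of which passes to an ancestral subset or to a union of districts of the current set.*

The term follows Richardson et al. (2023). From now on, we fix a non-empty set $T\subset V$ of treatments and an outcome $Y\in V\setminus T$. Unless stated otherwise, *ancestor* and *descendant* refer to directed paths inside $V\setminus T$. We write $\mathrm{an}(B)=\mathrm{an}_{V\setminus T}(B)$ and $D=\mathrm{an}(Y)$.

**Definition 3 (hedge, exposed set)** *A* hedge *for a connected set $S\subseteq V\setminus T$ is a connected set $F$ with $S\subseteq F\subseteq V$ such that (a) $F\cap T\neq\varnothing$ and (b) every vertex of $F\setminus S$ has a child in $F$. A non-empty set $A\subseteq V\setminus T$ is* exposed *if each of its districts has a hedge.*

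**Definition 4 (sink, top)** *A vertex of $A\subseteq V\setminus T$ is a* sink *of $A$ if it has no child in $A$. It is a* top *of $A$ if it has no proper descendant in $A$. We let $\kappa$ be the least number of tops of an exposed subset of $D$, with $\kappa=\infty$ if there is no such subset.*

Every top is a sink. A sink need not be a top, because a directed path may leave $A$ and return.

**Lemma 5** *Let $S\subseteq V\setminus T$ be connected.*

*(a) If $S$ has a hedge, then so does every connected $S'$ with $S\subseteq S'\subseteq V\setminus T$.*

*(b) Whether $S$ has a hedge can be decided in polynomial time.*

*(c) If $S$ has no hedge and is a district of a set reachable from $V\setminus T$, then $S$ is reachable from $V$.*

*(d) $\kappa$ is the least size of a non-empty $B\subseteq D$ such that every district of $\mathrm{an}(B)$ that meets $B$ has a hedge.*

**Proof** See Appendix B. ■

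By part (a), $\kappa=\infty$ iff no district of $D$ has a hedge. This is the criterion for nonparametric identifiability of the distribution of $Y$ under $\mathrm{do}(T)$ (Shpitser and Pearl, 2006).

### 2.2 Probabilistic Definitions

**Definition 6 (structural system)** *A* structural system *of $\mathfrak G$ consists of independent random elements $U_\ell$ $(\ell\in L)$ with arbitrary state spaces and, for each $v\in V$, a jointly measurable conditional Lebesgue density $p_v$ of $x_v\in\mathbb R$ given the visible and latent parents of $v$.*

For $A\subseteq V$, define
$$Q[A](x)=\mathbb E_U\prod_{v\in A}p_v\big(x_v\mid x_{\mathrm{pa}(v)},U\big).$$
This is the density of $x_A$ when the other visible variables are set by intervention. It depends only on $x_{A\cup \mathrm{pa}(A)}$. The *margin* of the system is the distribution with density $Q[V]$. We have the identities of Tian and Pearl (2002):
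$$Q[A]=Q[S]\,Q[A\setminus S]\qquad\text{if $S$ is a union of districts of $A$},\tag{1}$$
$$\int Q[A]\,\mathrm dx_{A\setminus B}=Q[B]\qquad\text{if $B$ is ancestral in $A$}.\tag{2}$$
Equation 1 holds because its two factors involve disjoint sets of latent variables. Equation 2 follows by integrating in reverse topological order.

**Definition 7 (experiment)** *A* design *is a bounded probability density $\pi$ on $\mathbb R^T$ with bounded support. The* experimental distribution *$\mathbb P^\pi$ of a system has density $\pi(x_T)\,Q[V\setminus T](x)$. Its expectation is denoted by $\mathbb E^\pi$, and we write $Y$ for $X_Y$.*

**Remark 8** *The experiment draws $t$ from $\pi$ and performs $\mathrm{do}(T=t)$. We average over $t$ because conditional densities can be changed on null sets. The design is arbitrary throughout, and it may be concentrated on as small a box as one likes.*

### 2.3 Linear Gaussian Systems

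A *linear system* has independent standard Gaussian latent variables $Z_\ell$, a weight $\lambda_{uv}$ on each edge, and densities $p_v=\varphi_v(\varepsilon_v)$, where
$$\varepsilon_v=x_v-m_v,\qquad m_v=\sum_{u\in\mathrm{pa}(v)}\lambda_{uv}x_u+\sum_{\ell\in L:\ \ell\to v}\lambda_{\ell v}z_\ell .$$
Here $\varphi_v$ is the density of $\mathrm{Normal}(0,\omega_v)$ with $\omega_v>0$. The margin is $\mathrm{Normal}(0,\Sigma)$ for a positive definite $\Sigma$.

For $u\in V$ and $w\notin T$, let $\tau_{uw}$ be the sum of the products of the weights over all directed paths from $u$ to $w$ that avoid $T$ after their first vertex. In particular, $\tau_{ww}=1$.

Let $\mathbb P_0$, with expectation $\mathbb E_0$, be the joint distribution of $(Z,X)$ in the experiment on the linear system. Under $\mathbb P_0$, the variables $X_T$, $Z_\ell$ and $\varepsilon_u$ $(u\notin T)$ are independent. Each $X_w$ with $w\notin T$ is a linear function of them, in which $\varepsilon_u$ has the coefficient $\tau_{uw}$. Path analysis gives
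$$\mathbb E_0[Y]=\sum_{t\in T}\tau_{tY}\int x_t\,\pi(x_T)\,\mathrm dx_T.$$

**Definition 9 (non-cancelling system)** *A linear system is* non-cancelling *if $\tau_{uw}\ne0$ whenever $u,w\notin T$ and $w$ is a descendant of $u$.*

This holds when all weights are positive. Therefore, it fails only on a proper algebraic subset of the weights.

## 3 Problem Definition

**Definition 10 (identified set)** *For a positive definite $\Sigma$, let $\mathfrak M(\Sigma)$ be the class of all structural systems of $\mathfrak G$ with margin $\mathrm{Normal}(0,\Sigma)$. The* identified set *$I_k$ consists of the values of $\mathbb E^\pi[Y^k]$ over the systems in $\mathfrak M(\Sigma)$ for which $Y^k$ is integrable.*

Our main results describe these sets.

**Theorem 11 (trichotomy)** *Let $\Sigma$ be the covariance matrix of a non-cancelling linear system of $\mathfrak G$.*

*(i) If no exposed subset of $D$ has exactly one top, then $I_1=\{\mathbb E_0[Y]\}$.*

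*(ii) If some exposed subset of $D$ has exactly one top, but none has exactly one sink, then $I_1$ is bounded and contains an interval of positive length.*

*(iii) If some exposed subset of $D$ has exactly one sink, then $I_1=\mathbb R$.*

*The case that applies can be found in polynomial time. For an arbitrary positive definite $\Sigma$, the set $I_1$ has at most one element in case (i) and is bounded in case (ii).*

**Theorem 12 (first unidentified moment)** *For every positive definite $\Sigma$ and $1\le k<\kappa$, the set $I_k$ has at most one element. If $\kappa<\infty$ and $\Sigma$ is the covariance matrix of a non-cancelling linear system of $\mathfrak G$, then $I_\kappa$ contains an interval of positive length.*

In the examples, each $\leftrightarrow$ is a separate latent vertex, and $\Sigma$ comes from a non-cancelling linear system.

**Example 1** *Take $T\to W_1$, $W_j\to Y$ for $1\le j\le k$, and $W_1\leftrightarrow W_2\leftrightarrow\cdots\leftrightarrow W_k\leftrightarrow T$. A hedge contains $T$, hence its only child $W_1$, hence every $W_j$. It cannot contain $Y$. So the only exposed set is $\{W_1,\dots,W_k\}$, and $\kappa=k$. Do-calculus fails for every $k$, but the Gaussian margin identifies the first $k-1$ moments of $Y$. For $k=2$, the mean is identified and the variance is not.*

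**Example 2** *Take $T\to Y$, $W\to N\to Y$ and $T\leftrightarrow W\leftrightarrow Y$. The only exposed set is $\{W,Y\}$. It has one top and two sinks, so the average effect is bounded but not identified.*

**Example 3** *In the instrumental-variable graph $W\to T\to Y$, $T\leftrightarrow Y$, the set $\{Y\}$ is exposed. Hence $I_1=\mathbb R$, however strong the instrument is.*

## 4 Identification and Bounds

A district without a hedge behaves as it would in a linear system, whatever the mechanisms are.

**Lemma 13** *Let $A$ be reachable from $V\setminus T$, and let $S$ be a district of $A$ that has no hedge. Every system in $\mathfrak M(\Sigma)$ satisfies the following almost everywhere.*

*(a) $Q[A]\le C\,Q[A\setminus S]$.*

*(b) If $v\in S$ is a sink of $A$, then $Q[A]$ is the product of $Q[A\setminus\{v\}]$ and a Gaussian density in $x_v$. This density has constant positive variance, and its mean is linear in $x_{(A\cup\mathrm{pa}(A))\setminus\{v\}}$.*

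*The constant $C$ and the Gaussian density do not depend on the system.*

**Proof** See Appendix B. ■

For $v\in D$, define the *pruning at $v$* as follows. Start with $A_0=\mathrm{an}(v)$. As long as $A_j$ has a district $S$ that has no hedge and does not contain $v$, put $A_{j+1}=\mathrm{an}_{A_j\setminus S}(v)$. Call the final set $A^v$. Each $A_j$ is a subset of $D$, is reachable from $V\setminus T$, and has $v$ as its only sink.

**Theorem 14** *Let $\Sigma$ be positive definite, and suppose that no exposed subset of $D$ has exactly one sink. Then there is a constant $K$ such that, for every system in $\mathfrak M(\Sigma)$ and every $r>0$,*
$$\mathbb P^\pi\Big(\max_{v\in D}|X_v|>r\Big)\le Ke^{-r^2/K}.$$

**Proof** No constant below depends on the system. Fix $v\in D$. The set $A^v$ is not exposed, and all of its districts that avoid $v$ have hedges. Hence the district of $v$ in $A^v$ has no hedge.

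Let $\rho\ge1$ be so large that $\pi$ is supported in $[-\rho,\rho]^T$. For a constant $c\geq1$ to be chosen, put
$$E=\{x\in\mathbb R^V:\ |x_v|>c\rho,\ \ |x_w|\le\rho\text{ for all }w\ne v\},\qquad J(A)=\int_EQ[A]\,\mathrm dx .$$

If $B$ is ancestral in $A$ and contains $v$, then $J(A)\le J(B)$. Indeed, by Equation 2, the integral of $Q[A]$ over $[-\rho,\rho]^{A\setminus B}$ is at most $Q[B]$. The integral of $Q[B]$ over the same box is at least $Q[B]$.

Together with Lemma 13(a), this gives $J(A_j)\le CJ(A_{j+1})$ at each step of the pruning. Now apply Lemma 13(b) to $A^v$. On $E$, the mean of the Gaussian density is $O(\rho)$. For a sufficiently large constant $c$, this density therefore gives mass at most $2e^{-\rho^2}$ to $\{|x_v|>c\rho\}$. Since $Q[A^v\setminus\{v\}]$ is a probability density in $x_{A^v\setminus\{v\}}$, we obtain $J(A^v)\le2(2\rho)^ne^{-\rho^2}$.

In the experiment, $X_{T\cup A_0}$ has density $\pi Q[A_0]$. Consequently,
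$$\mathbb P^\pi\big(|X_v|>c\rho,\ |X_w|\le\rho\text{ for all }w\in A_0\setminus\{v\}\big)\le(\sup\pi)\,J(A_0)\le C'e^{-\rho^2/2}.\tag{3}$$

Choose $c$ and $C'$ that work for all $v\in D$, and list $D$ in topological order as $v_1,\dots,v_d$. If $\max_D|X_v|>c^d\rho$, then there is a first $j$ with $|X_{v_j}|>c^j\rho$. The proper ancestors of $v_j$ are then at most $c^{j-1}\rho$ in absolute value. Applying Equation 3 with $c^{j-1}\rho$ in place of $\rho$, we get
$$\mathbb P^\pi\Big(\max_{v\in D}|X_v|>c^d\rho\Big)\le dC'e^{-\rho^2/2}.$$
Enlarging $K$ covers the small values of $r$. ■

**Theorem 15** *Let $\Sigma$ be positive definite and $1\le k<\kappa$. Every monomial of degree at most $k$ in $X_{D\cup T}$ has the same finite experimental expectation in all systems of $\mathfrak M(\Sigma)$.*

**Proof** A set with one sink has one top. Since $\kappa>1$, Theorem 14 applies, and all monomials in $X_{D\cup T}$ are integrable.

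Given a monomial of degree at most $k$, let $A$ be the set of ancestors of the vertices of $D$ that occur in it. We use induction on $|A|$. If $A=\varnothing$, the expectation is a moment of $\pi$.

Otherwise, let $B$ be the set of sinks of $A$. They all occur in the monomial, so $|B|\le k<\kappa$. Also, $A=\mathrm{an}(B)$. By Lemma 5(d), some $v\in B$ lies in a district of $A$ that has no hedge.

The vector $X_{T\cup A}$ has density $\pi Q[A]$, and $\mathrm{pa}(A)\subseteq T\cup A$. By Lemma 13(b), the conditional distribution of $X_v$ given the rest of this vector is a Gaussian regression that does not depend on the system. Replace the power $X_v^j$ in the monomial by its conditional expectation, which is a fixed polynomial of degree at most $j$. The result is a fixed linear combination of monomials of degree at most $k$. Their ancestor sets lie in $A\setminus\{v\}$, so the induction hypothesis applies. ■

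## 5 Perturbations that Preserve the Margin

In this section, we fix a linear system with covariance matrix $\Sigma$ and multiply its densities by perturbing factors. The following notion keeps the products normalized.

**Definition 16 (orthogonal family)** *An* orthogonal family at $u\in V$ *is a finite list of finite-dimensional spaces of bounded smooth real functions on $\mathbb R$ with the following property. If $r\ge1$ and $f_1,\dots,f_r$ are taken from $r$ different members of the list, then*
$$\int f_1\cdots f_r\,\varphi_u=0 .$$
*A function is* of type $\mathcal H$ at $u$ *if it is a finite sum of terms $c\cdot f(\varepsilon_u)$, where $f\in\mathcal H$ and $c$ is a bounded smooth function of the visible and latent parents of $u$.*

**Lemma 17** *Fix an orthogonal family at $u$. For all sufficiently large $\nu$, there is a smooth real function $\psi_\nu$ such that the span of the real and imaginary parts of*
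$$H(\varepsilon)=e^{\mathrm i\nu\varepsilon}\big(1+\mathrm i\psi_\nu(\varepsilon)\big)$$
*can be appended to the family. Moreover, $\sup|\psi_\nu|\to0$ as $\nu\to\infty$.*

**Proof** See Appendix B. ■

We call the new space a *carrier* of frequency $\nu$, and we always take $|\psi_\nu|\le1$. Identifying $\mathbb C$ with $\mathbb R^2$, we attach two vectors to it:
$$g_u=(g_u^1,g_u^2)=e^{\mathrm i\nu x_u},\qquad h_u=(h_u^1,h_u^2)=e^{\mathrm i\nu m_u}H(\varepsilon_u)=e^{\mathrm i\nu x_u}\big(1+\mathrm i\psi_\nu(\varepsilon_u)\big).$$
The components of $h_u$ have the type of the carrier and are bounded by $2$. The vector $g_u$ depends on $x_u$ alone, so any child of $u$ can use it. They satisfy the exact identity
$$g_u^1h_u^1+g_u^2h_u^2=1.\tag{4}$$

**Theorem 18** *Let $S_1,\dots,S_M\subseteq V\setminus T$ be connected sets that have hedges, with repetitions allowed. At each vertex $u$, take an orthogonal family $(\mathcal H_{u,j})_{j:\,u\in S_j}$ and functions $a_{u,j}$ of type $\mathcal H_{u,j}$ with $|a_{u,j}|\le2$. Put $\eta=2^{-n(n+2)}$. Then some system in $\mathfrak M(\Sigma)$ satisfies*
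$$\mathbb E^\pi[f(X)]=\mathbb E_0\Big[f(X)\prod_{j=1}^M\Big(1+\eta\prod_{u\in S_j}a_{u,j}\Big)\Big]\tag{5}$$
*for every $\mathbb P_0$-integrable $f$. Each latent variable of this system consists of $Z_\ell$ and finitely many fair signs. Its conditional densities are positive and smooth in $(x,z)$.*

**Proof** We first construct factors $r_{u,j}$ for a single index $j$, which we omit from the notation.

*Terms.* Let $F$ be a hedge for $S$. For each $w\in F\setminus S$, choose a child $c(w)\in F$, and append a new carrier to the family at $w$. We define one term with support $S$ and label $0$ by
$$f_{u,0}=a_u\qquad(u\in S).$$
For each $s\in\{1,2\}^{F\setminus S}$, we define a term with support $F$ and label $s$ by
$$f_{u,s}=\Big(\prod_{w:\,c(w)=u}g_w^{s_w}\Big)\times\begin{cases}a_u&u\in S,\\ h_u^{s_u}&u\in F\setminus S.\end{cases}$$
All these functions are bounded by $2$. By Equation 4,
$$\sum_{s\in\{1,2\}^{F\setminus S}}\ \prod_{u\in F}f_{u,s}=\prod_{u\in S}a_u.\tag{6}$$
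Choose constants $\delta_{u,s}$ with $|\delta_{u,s}|\le2^{-n-2}$ whose product over the support is $\eta$ for the label $0$, and $-\eta$ for every other label. This is possible because each support has at most $n$ vertices.

*Signs.* For each term, choose a spanning tree of its support in the graph $\leftrightarrow$. Give each tree edge a new independent fair sign, stored in a common latent parent of its two ends. Let $\sigma_{u,s}$ be the product of the signs on the tree edges at $u$. A non-empty proper subset of the support is cut by some tree edge, so the product of the $\sigma_{u,s}$ over such a subset has expectation zero. Their product over the whole support is $1$.

*Factors.* Put
$$r_u=1+\sum_s\delta_{u,s}\,\sigma_{u,s}\,f_{u,s},$$
where the sum is over the terms whose support contains $u$. There are at most $2^n$ terms, so $1/2\le r_u\le3/2$.

For $W\subseteq V$, expand $\prod_{u\in W}r_u$ and average over the signs. In each summand, every vertex selects at most one term. The summand survives only if each term is selected by its whole support or by no vertex. All supports contain $S$, so at most one term is selected. Hence
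$$\mathbb E_{\rm signs}\prod_{u\in W}r_u=1+\sum_{s:\ \mathrm{supp}(s)\subseteq W}\ \prod_{u\in\mathrm{supp}(s)}\delta_{u,s}f_{u,s}.$$
For $W=V$, the terms cancel by Equation 6. For $W=V\setminus T$, only the label $0$ remains, because $F$ meets $T$. Thus
$$\mathbb E_{\rm signs}\prod_{u\in V}r_u=1,\qquad \mathbb E_{\rm signs}\prod_{u\in V\setminus T}r_u=1+\eta\prod_{u\in S}a_u.\tag{7}$$

*The system.* Carry out this construction for each $j$, with new carriers and new signs, and set
$$p_u=\varphi_u(\varepsilon_u)\prod_{j=1}^Mr_{u,j}.$$
This function is positive and smooth, and it involves only $u$ and its parents. Once the parents and signs are fixed, the non-zero functions $r_{u,j}-1$ belong to different members of an orthogonal family at $u$. Hence $p_u$ integrates to one in $x_u$.

The signs for different $j$ are independent, so averaging over them factorizes over $j$. The first identity in Equation 7 shows that the margin is that of the linear system. The second gives Equation 5. ■

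## 6 Causal Identifiability

### 6.1 Moments that Are Not Identified

**Theorem 19** *Let $\Sigma$ be the covariance matrix of a non-cancelling linear system. If an exposed set $A\subseteq D$ has exactly $k$ tops, then $I_k$ contains an interval of positive length.*

**Proof** Let $B$ be the set of tops of $A$. We first find smooth functions $\chi_b(x_{\mathrm{pa}(b)})$, for $b\in B$, with $|\chi_b|\le1$ and
$$\Gamma:=\mathbb E_0\Big[\prod_{u\in A\setminus B}\sin\varepsilon_u\prod_{b\in B}\chi_b\Big]\ne0.\tag{8}$$

Put $R=\mathrm{pa}(B)\setminus T$. Every $u\in A\setminus B$ has a proper descendant in $B$, and so it has a descendant in $R$. By non-cancellation, we can choose $\zeta\in\mathbb R^R$ such that $c_u=\sum_{w\in R}\zeta_w\tau_{uw}$ is non-zero for all $u\in A\setminus B$. Write
$$\zeta\cdot X_R=\sum_{u\in A\setminus B}c_u\varepsilon_u+W,$$
where $W$ is independent of these $\varepsilon_u$. After scaling $\zeta$ down, we have $\mathbb E_0[e^{\mathrm iW}]\ne0$. Then
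$$\mathbb E_0\Big[e^{\mathrm i\zeta\cdot X_R}\prod_{u\in A\setminus B}\sin\varepsilon_u\Big]=\mathbb E_0[e^{\mathrm iW}]\prod_{u\in A\setminus B}\mathrm i\,e^{-\omega_u(1+c_u^2)/2}\sinh(\omega_uc_u)\ne0 .$$
Split $\zeta\cdot X_R$ as $\sum_{b\in B}\theta_b$, with $\theta_b$ linear in $X_{\mathrm{pa}(b)}$, and expand $\prod_b(\cos\theta_b+\mathrm i\sin\theta_b)$. Some choice of $\chi_b\in\{\cos\theta_b,\sin\theta_b\}$ satisfies Equation 8.

Now let $a_u=\sin\varepsilon_u$ for $u\in A\setminus B$, and $a_b=\chi_b\sin\varepsilon_b$ for $b\in B$. For $s\in[0,1]$, apply Theorem 18 to the $q$ districts of $A$ and the functions $sa_u$. The family at each $u\in A$ has the single member $\mathrm{span}(\sin)$. By Equation 5, the resulting value of $\mathbb E^\pi[Y^k]$ is a polynomial in $s$. Its coefficient of $s^{|A|}$ is
$$\eta^q\,\mathbb E_0\Big[Y^k\prod_{u\in A}a_u\Big].\tag{9}$$

No vertex of $R$ is a descendant of a top, so the integrand of $\Gamma$ does not involve $\varepsilon_B$. Write $Y=\sum_{b\in B}\tau_{bY}\varepsilon_b+Y_0$, where $Y_0$ does not involve $\varepsilon_B$ either. In the expansion of $Y^k$, a summand that lacks some $\varepsilon_b$ contributes zero, because $\mathbb E_0[\sin\varepsilon_b]=0$. Since $|B|=k$, the coefficient in Equation 9 equals
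$$\eta^q\,k!\,\Gamma\prod_{b\in B}\tau_{bY}\,\omega_be^{-\omega_b/2}.$$
This is non-zero because $B\subseteq D$. The polynomial is therefore not constant on $[0,1]$. ■

### 6.2 Averages that Are Not Bounded

A single perturbation moves the average by a bounded amount. We now combine many perturbations of the same fixed strength.

**Lemma 20** *Let $v\in V$, $0<\alpha<1$ and $K>0$. There are smooth functions $b_1,\dots,b_N$, bounded by $2$, whose spans form an orthogonal family at $v$ and which satisfy*
$$\int\varepsilon\prod_{j=1}^N\big(1+\alpha b_j(\varepsilon)\big)\varphi_v(\varepsilon)\,\mathrm d\varepsilon>K .$$
*There are also such functions for which the integral is less than $-K$.*

**Proof** See Appendix B. ■

**Theorem 21** *Let $\Sigma$ be the covariance matrix of a non-cancelling linear system. If an exposed set $A\subseteq D$ has exactly one sink, then $I_1=\mathbb R$.*

**Proof** Let $v$ be the sink, let $q$ be the number of districts of $A$, and put $\alpha=\eta^q2^{1-|A|}$. Take $b_1,\dots,b_N$ from Lemma 20.

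For each $w\in A\setminus\{v\}$, choose a child $e(w)\in A$. Iterating $e$ always leads to $v$. At each such $w$, build an orthogonal family by appending $N$ carriers in turn, with frequencies $\nu_{w,j}$ and vectors $h_{w,j}$. For $u\in A$ and $1\le j\le N$, put
$$a_{u,j}=\Big(\prod_{w:\,e(w)=u}\cos(\nu_{w,j}x_w)\Big)\times\begin{cases}b_j(\varepsilon_v)&u=v,\\ h_{u,j}^1&u\ne v.\end{cases}$$
Apply Theorem 18 with each district $S$ of $A$ repeated $N$ times. It shows that $I_1$ contains
$$\mu=\mathbb E_0\Big[Y\prod_{j=1}^N\prod_S\Big(1+\eta\prod_{u\in S}a_{u,j}\Big)\Big].\tag{10}$$

We let the frequencies tend to infinity one at a time, beginning with the carrier that was appended last. Consider that carrier, say at $w$ with frequency $\nu$, and hold the others fixed. By Lemma 17, $h^1_w-\cos(\nu x_w)\to0$ uniformly. Up to an error that vanishes in $L^1$, the integrand of Equation 10 is thus a polynomial in $\cos(\nu X_w)$ with fixed integrable coefficients.

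The variable $X_w$ has a density under $\mathbb P_0$. By the Riemann–Lebesgue lemma, $\mathbb E_0[fe^{\mathrm il\nu X_w}]\to0$ for every integrable $f$ and every integer $l\ne0$. The limit therefore replaces $\nu X_w$ by an independent uniform angle. Repeating this for the other carriers, we replace both $h^1_{w,j}$ and $\cos(\nu_{w,j}X_w)$ by $\cos\theta_{w,j}$, where the $\theta_{w,j}$ are independent uniform angles.

Fix $j$ and expand the product over $S$. Its summands are indexed by the unions $A'$ of districts of $A$. In the summand of $A'$, the factor $\cos\theta_{w,j}$ has exponent
$$\mathbb 1[w\in A']+\mathbb 1[e(w)\in A'].$$
The average over the angles vanishes unless all these exponents are even. Following $e$ to $v$, we see that this forces $A'=\varnothing$ or $A'=A$. The average of the $j$-th product is therefore $1+\alpha b_j(\varepsilon_v)$. Hence the iterated limit of $\mu$ is
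$$\mathbb E_0\Big[Y\prod_j\big(1+\alpha b_j(\varepsilon_v)\big)\Big]=\mathbb E_0[Y]+\tau_{vY}\,\mathbb E_0\Big[\varepsilon_v\prod_j\big(1+\alpha b_j(\varepsilon_v)\big)\Big].$$
Here we used that the product has expectation one and that $Y-\tau_{vY}\varepsilon_v$ is independent of $\varepsilon_v$.

Since $\tau_{vY}\ne0$, Lemma 20 shows that $\mu$ takes arbitrarily large positive and negative values at finite frequencies. Finally, replace every $a_{u,j}$ by $sa_{u,j}$, with $s\in[0,1]$. Equation 10 then moves continuously from $\mathbb E_0[Y]$ to $\mu$. Hence $I_1=\mathbb R$. ■

### 6.3 The Classification

**Proof of Theorems 11 and 12** Theorem 12 is the combination of Theorems 15 and 19.

In Theorem 11, case (i) follows from Theorem 15, because the linear system belongs to $\mathfrak M(\Sigma)$. Case (ii) follows from Theorems 14 and 19, and case (iii) is Theorem 21. The statements for arbitrary $\Sigma$ follow from Theorems 14 and 15.

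It remains to decide between the cases. By Lemma 5(d), $\kappa=1$ iff, for some $v\in D$, the district of $v$ in $\mathrm{an}(v)$ has a hedge.

Next, an exposed set $A$ with the single sink $v$ exists iff the district of $v$ in $A^v$ has a hedge. If it has one, then $A^v$ is such a set. Conversely, any such $A$ lies in $A_0$. If $A\subseteq A_j$, then Lemma 5(a) shows that every district of $A_j$ that meets $A$ has a hedge, so $A\subseteq A_{j+1}$. Thus $A\subseteq A^v$, and the district of $v$ in $A^v$ has a hedge. Both tests take polynomial time by Lemma 5(b). ■

Two familiar classes of graphs have a simple place in this classification.

**Corollary 22** *(a) Suppose that no visible vertex has a common latent parent with one of its proper visible ancestors in $\mathfrak G$. Then case (i) holds for all $T$ and $Y$.*

*(b) Case (iii) occurs for some single treatment and some outcome iff there is a connected set $F\subseteq V$ with $|F|\ge2$ in which exactly one vertex has no child in $F$.*

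**Proof** (a) The district of $v$ in $\mathrm{an}(v)$ is $\{v\}$. A hedge for $\{v\}$ would contain a proper ancestor $u$ of $v$ in $\mathfrak G$ with $u\leftrightarrow v$. So $\kappa>1$ by Lemma 5(d).

(b) Given $F$, take the childless vertex as $Y$ and any other vertex of $F$ as the treatment. Then $F$ is a hedge for $\{Y\}$. Conversely, let $A$ be exposed with the single sink $v$, and let $F$ be the union of hedges for its districts. They all contain the single treatment, so $F$ is connected. Every vertex of $F$ other than $v$ has a child in $F$. By acyclicity, $v$ has none. ■

The graphs in (a) are the ancestral ones. The graphs with no set $F$ as in (b) are called *arid* (Shpitser et al., 2018). By Drton et al. (2011), they are exactly the acyclic mixed graphs whose linear structural equation model has an injective parametrization. Global identifiability of the linear model thus has a nonlinear meaning: every single-treatment average effect is bounded at every non-degenerate Gaussian margin. This fails for joint treatments.

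**Example 4** *Take $T_1\to Y$, $T_2\to N_1$, $W\to N_1\to Y$ and $N_2\to Y$, with $T_1\leftrightarrow W\leftrightarrow Y$ and $T_2\leftrightarrow N_2\leftrightarrow N_1$. This graph is arid. For $T=\{T_1,T_2\}$, however, the set $\{W,Y,N_1,N_2\}$ is exposed, and $Y$ is its only sink. At the margin of a non-cancelling linear system, each treatment alone has a bounded average effect, but their joint average effect can be any real number.*

## 7 Concluding Notes

We separated the Gaussianity of a margin from the linearity of the network behind it. At the margin of a non-cancelling linear system, the exposed sets determine what the former identifies. Their tops give the first unidentified moment, and their sinks decide whether the average is bounded. When a linear pmDAG fits Gaussian data, the test for case (i) certifies that its average effect is shared by every nonlinear system with densities and the same margin.

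The results have three limits. They assume conditional densities and an exactly Gaussian margin, and we do not claim stability under small departures from Gaussianity. The converses are not proved for Gaussian margins that arise from no non-cancelling linear system. Finally, the bounds in case (ii) are not sharp.

## Appendix A. Summary of Notation

| Notation | Description | First appearance |
|---|---|---|
| $D$ | ancestors of $Y$ inside $V\setminus T$ | §2.1 |
| $\kappa$ | least number of tops of an exposed subset of $D$ | Def. 4 |
| $Q[A]$ | density of $x_A$ under intervention on $V\setminus A$ | §2.2 |
| $\mathbb P^\pi$ | experimental distribution | Def. 7 |
| $\mathbb P_0$, $\tau_{uw}$ | experiment on the linear system, and its path sums | §2.3 |
| $\mathfrak M(\Sigma)$, $I_k$ | systems with the given margin, and the identified set | Def. 10 |
| $A^v$ | result of the pruning at $v$ | §4 |
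| $g_u$, $h_u$ | vectors attached to a carrier | §5 |

## Appendix B. Proofs of the Lemmata

**Proof of Lemma 5** (a) If $F$ is a hedge for $S$, then $F\cup S'$ is a hedge for $S'$.

For (b) and (c), call $F\supseteq S$ *attached* if it is connected and every vertex of $F\setminus S$ has a child in $F$. By acyclicity, every vertex of an attached set has a directed path to $S$ inside that set. Hence, if a set contains an attached $F$, any step of Definition 2 that retains $S$ also retains $F$.

Start from $W=V$, and repeatedly replace $W$ by the district of $\mathrm{an}_W(S)$ that contains $S$. Within $n$ rounds, this stops at a set $\bar S$. This set is reachable from $V$, is attached, and contains every attached set. So $S$ has a hedge iff $\bar S$ meets $T$, which proves (b).

In (c), we have $\bar S\subseteq V\setminus T$. The set $S$ is reachable from $V\setminus T$, and every step that leads to it retains $\bar S$. Hence $S=\bar S$.

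(d) If $B$ has the stated property, let $A$ be the union of the districts of $\mathrm{an}(B)$ that meet $B$. Then $A$ is exposed and $B\subseteq A\subseteq\mathrm{an}(B)\subseteq D$, so the tops of $A$ lie in $B$. Conversely, if $A\subseteq D$ is exposed and $B$ is its set of tops, then $A\subseteq\mathrm{an}(B)$. By (a), $B$ has the stated property. ■

**Proof of Lemma 13** We may assume that $\mathfrak M(\Sigma)$ is non-empty. A *Gaussian kernel on $W$* is a non-degenerate Gaussian density in $x_W$ with constant covariance and with mean linear in $x_{V\setminus W}$. We claim that, for each $W$ reachable from $V$, there is a Gaussian kernel $q_W$ such that $Q[W]=q_W$ almost everywhere for every system in $\mathfrak M(\Sigma)$. Compare Shpitser et al. (2018).

The claim holds for $V$. It passes to ancestral subsets by Equation 2 and Fubini's theorem. Suppose that it holds for $W$, and let $W'$ be a union of districts of $W$. List $W$ in topological order as $w_1,w_2,\dots$, and put $W_j=\{w_1,\dots,w_j\}$. Each $W_j$ is ancestral in $W$, so $Q[W_j]$ is almost everywhere a margin of $q_W$. In particular, it is positive and finite almost everywhere. For $w_j\in W'$, Equation 1 gives
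$$\frac{Q[W_j]}{Q[W_{j-1}]}=\frac{Q[W_j\cap W']}{Q[W_{j-1}\cap W']}.$$
The product of the right-hand sides over $w_j\in W'$ is $Q[W']$. Each left-hand side is the density of a Gaussian regression of $x_{w_j}$ on $x_{W_{j-1}}$ and $x_{V\setminus W}$, determined by $q_W$. These regressions form a triangular linear system, so their product is a Gaussian kernel on $W'$. This proves the claim.

By Lemma 5(c) and Equation 1, $Q[A]=q_S\,Q[A\setminus S]$ almost everywhere. A Gaussian kernel is bounded, which gives (a).

The kernel $q_S$ is continuous and equals $Q[S]$ almost everywhere, so it depends only on $x_{S\cup\mathrm{pa}(S)}$. In (b), $Q[A\setminus S]$ does not depend on $x_v$. Equation 2 then gives
$$Q[A]=Q[A\setminus\{v\}]\cdot\frac{q_S}{\int q_S\,\mathrm dx_v}$$
almost everywhere. The last factor is the required Gaussian density. ■

**Proof of Lemma 17** All expectations are over $\varepsilon\sim\varphi_u$. Consider the span of the constant $1$ and of all products of functions from different members of the family. It is a finite-dimensional space of bounded smooth functions. Let $f_1,\dots,f_d$ be an orthonormal basis of it. It suffices to arrange that $\mathbb E[Hf_l]=0$ for all $l$.

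For $\gamma\in\mathbb C^d$, take
$$\psi_\nu(\varepsilon)=\sum_j\mathrm{Re}\big(\gamma_je^{-\mathrm i\nu\varepsilon}\big)f_j(\varepsilon).$$
The conditions become
$$\mathbb E\big[e^{\mathrm i\nu\varepsilon}f_l\big]+\frac{\mathrm i}2\gamma_l+\frac{\mathrm i}2\sum_j\bar\gamma_j\,\mathbb E\big[e^{2\mathrm i\nu\varepsilon}f_jf_l\big]=0,\qquad1\le l\le d .$$
This is a real-linear system in $\gamma$. By the Riemann–Lebesgue lemma, all its expectations tend to zero as $\nu\to\infty$. For large $\nu$, it therefore has a unique solution, and that solution tends to zero. Since the $f_j$ are bounded, $\sup|\psi_\nu|\to0$. ■

**Proof of Lemma 20** All expectations are over $\varepsilon\sim\varphi_v$. Divide $\mathbb R$ into $2^N$ intervals of equal probability. Label them bijectively by $\{-1,1\}^N$, so that the sum of the coordinates is non-decreasing from left to right. Let $\beta_j(\varepsilon)$ be the $j$-th coordinate of the label. The $\beta_j$ are independent fair signs.

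The function $\rho=\prod_j(1+\alpha\beta_j)$ is positive and non-decreasing in $\varepsilon$. Under the density $\rho\varphi_v$, the $\beta_j$ are independent with mean $\alpha$. The event $\{\sum_j\beta_j\ge\alpha N/2\}$ is a half-line with left endpoint $c_N$. By the law of large numbers, its probability tends to $0$ under $\varphi_v$ and to $1$ under $\rho\varphi_v$. In particular, $c_N\to\infty$.

The negative part $\varepsilon^-$ is non-increasing, so Chebyshev's association inequality gives $\mathbb E[\varepsilon^-\rho]\le\mathbb E[\varepsilon^-]$. Hence
$$\mathbb E[\varepsilon\rho]\ge(1-o(1))\,c_N-\mathbb E[\varepsilon^-]\longrightarrow\infty .$$
Fix $N$ with $\mathbb E[\varepsilon\rho]>K$.

We now smooth the $\beta_j$. By induction on $j$, we construct sequences of smooth functions $b_j$ that converge to $\beta_j$ in probability and are eventually bounded by $2$. Take smooth $\tilde\beta_j\to\beta_j$ with $|\tilde\beta_j|\le1$. Let $b_j$ be $\tilde\beta_j$ minus its orthogonal projection onto the span of the $2^{j-1}$ products of subsets of $\{b_1,\dots,b_{j-1}\}$, including the empty product.

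The Gram matrix of these products tends to the identity, and their inner products with $\tilde\beta_j$ tend to zero. So the projection tends to zero uniformly, which completes the induction. The spans of the $b_j$ form an orthogonal family by construction. By dominated convergence, $\mathbb E[\varepsilon\prod_j(1+\alpha b_j)]\to\mathbb E[\varepsilon\rho]>K$.

For the last assertion, replace $b_j(\varepsilon)$ by $b_j(-\varepsilon)$. ■

## References

A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92, 1997.

L. Chen. Notes on Forré's notion of conditional independence and causal calculus for continuous variables. arXiv:2603.24333, 2026.

M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *Annals of Statistics*, 39, 2011.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

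R. J. Evans. Dependency in DAG models with hidden variables. In *UAI*, 2021.

F. F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 108, 2021.

T. Hochsprung, N. Sturma, J. Runge, M. Drton, and A. Gerhardus. Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105, 2026.

B. Hollering, P. Misra, and N. Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516, 2026.

Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *UAI*, 2006.

T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51, 2023.

M. Saremi. Neural network parameter-optimization of Gaussian pre-marginalized directed acyclic graphs. arXiv:2309.14073, 2023.

I. Shpitser, R. J. Evans, and T. S. Richardson. Acyclic linear SEMs obey the nested Markov property. In *UAI*, 2018.

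I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

E. J. Tchetgen Tchetgen and T. J. VanderWeele. Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. *Epidemiology*, 25, 2014.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

S. Tikka, A. Hyttinen, and J. Karvanen. Identifying causal effects via context-specific independence relations. In *NeurIPS*, 2019.

S. Wright. Correlation and causation. *Journal of Agricultural Research*, 20, 1921.

A. Zygmund. *Trigonometric Series*. Cambridge University Press, second edition, 1959.
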